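# A Short Potential Proof for Online Set Packing with Renewable Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the online $D$-set packing with renewable capacities ($D$-SPaRC) problem, a request can be served by one of several sets of at most $D$ resources, whose capacities are renewed in integral amounts up to a fixed maximum. Chaturvedi, Moses, Scheideler, and Wong (SAND 2026) proved that their bounded greedy algorithm is $O(\hat c_{\min}(D^{1/\hat c_{\min}}-1))$-competitive for $D\ge 2$ and 3-competitive for $D=1$, where $\hat c_{\min}$ is the smallest capacity. Their proof charges the optimum to earlier requests, which it tracks through all renewals.

We give a short proof of this theorem for the same algorithm and model. It uses a potential that depends only on the current states of the algorithm and the optimum, and that no renewal can increase. We obtain the ratio $8\hat c_{\min}(D^{1/\hat c_{\min}}-1)+5$ for $D\ge2$ and the ratio 2 for $D=1$. The method also recovers their bounds for non-uniform weights of at most $\hat c_{\min}$ and, when capacities split evenly, for non-uniform priorities. For even capacities of at least $7\log D$ and $D\ge2$, we recover their bound with predictions without the Lovász Local Lemma.

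**2012 ACM Subject Classification** Theory of computation → Design and analysis of algorithms

**Keywords and phrases** Set packing, online algorithms, renewable resources, potential functions

## 1 Introduction

An instance of the *$D$-SPaRC problem*, introduced by Chaturvedi, Moses, Scheideler, and Wong [5], has a finite set $V$ of *nodes* with positive integer capacities $\hat c(v)$, the smallest of which is $\hat c_{\min}$. Each node has an *available* capacity $c(v)$, which starts at $\hat c(v)$. A *request* is a collection of non-empty subsets of $V$, each of size at most $D$. A set is *feasible* if all of its nodes have $c(v)\ge1$. When a request arrives, the algorithm either rejects it or accepts it by *picking* one of its feasible sets, which lowers $c(v)$ by 1 on that set. Between requests, a node $v$ may be *renewed* by an integer $\gamma\ge0$, which changes $c(v)$ to $\min\{\hat c(v),c(v)+\gamma\}$. The renewals belong to the input and are not known in advance. An algorithm is *$R$-competitive* if, on every finite input, an optimal offline solution OPT accepts at most $R$ times as many requests as it does.

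The motivating example in [5] is drone delivery: nodes are stations that store charged batteries, and a set lists the stations along one route. A station with full storage wastes any further energy. This is what makes the analysis delicate, since one renewal may benefit OPT and be wasted by the online algorithm.

Throughout, logarithms written $\log$ are to base 2, and $a^+=\max\{a,0\}$.

### 1.1 Our Contributions

We give a simpler proof of the main theorem of [5] (Theorem 1 there and here). The original proof arranges recently accepted requests in a stack at each node and uses them as witnesses for later rejections. It follows each witness as renewals move it down the stack, bounds how often it can be charged at each height, and estimates the resulting geometric sums.

Our proof needs no witnesses, heights, or geometric sums. For $D\ge2$ it assigns to every node the potential

$$(\text{online load}+\text{capacity available to OPT})\cdot(\text{current weight}-1).$$

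A renewal either clears the online load, so that the product vanishes, or lowers the load by at least as much as OPT gains. This observation is the entire treatment of renewals. For $D=1$, the same observation improves the ratio from 3 to 2. The complete proof is in Section 2 and relies on no outside result.

Sections 3 and 4 are not needed for the main theorem. They show that the potential also handles the variants in [5]: a $1/k$ share of the capacities and non-uniform priorities, provided the number of shares divides every capacity, and weights of at most $\hat c_{\min}$. For the result with predictions, where we assume $D\ge2$ and even capacities of at least $7\log D$, we also replace the Lovász Local Lemma by a short induction.

### 1.2 Related Work

*Admission control* with exponential weights goes back to Awerbuch, Azar, and Plotkin [2]. The analysis in [5] builds on that of Kolman and Scheideler [9] for unsplittable flow, and it is the only earlier proof of Theorem 1 that we know. We keep two of its elementary ingredients: a rejected set is either infeasible or too heavy, and $t(D^{1/t}-1)$ is monotone in $t$.

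*Potential functions* that compare an online and an offline state are standard since Sleator and Tarjan [11]. The closest precursor of ours is due to Aspnes, Azar, Fiat, Plotkin, and Waarts [1]. For load balancing and routing without renewals, they multiply an exponential of the online load by a term that decreases linearly in the offline load. The product form is their idea. What we add is the online load in the linear factor, which keeps the product from growing under renewals.

*Replenished resources* have been studied in several other models. Lin, Shroff, and Srikant [10] gave a routing algorithm for rechargeable wireless networks whose competitive ratio is asymptotically optimal in the number of nodes. Chan and Farias [4] proved the factor 2 for greedy policies in a class of allocation problems with replenishment, so the constant we obtain for $D=1$ is a familiar one. Cherifa, Calauzènes, and Perchet [6] considered matching with refills, and Yang, Li, Islam, and Ren [12] considered capped budgets over long horizons. Kang, Liu, and Udwani [7] gave a general reduction for large initial inventories. Theorem 1 differs from these results in giving a bound in terms of $D$ and $\hat c_{\min}$ for all capacities, however small.

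Finally, the proof of Theorem 3 combines two known techniques: *sampling with alterations*, as used for sparse packing programs by Bansal, Korula, Nagarajan, and Srinivasan [3], and an exponential moment bound for a queue in the style of Kingman [8].

## 2 Bounded Greedy Algorithm

Call $x(v)=\hat c(v)-c(v)$ the *load* of $v$. Let $f_v(x)=D^{x/\hat c(v)}$, and let $f(S)=\sum_{v\in S}f_v(x(v))$ be the *weight* of a set $S$. The *Bounded Greedy Algorithm (BGA)* of [5] with threshold $W$ accepts a request exactly if it contains a feasible set of weight at most $W$. It may pick any such set.

Define $\kappa(t)=t(D^{1/t}-1)$ for $t>0$, and let $K=\kappa(\hat c_{\min})$. The expansion $\kappa(t)=\sum_{j\ge1}(\ln D)^j/(j!\,t^{j-1})$ shows that $\kappa$ is non-increasing and at least $\ln D$.

▶ **Theorem 1.** *The BGA with $W=2D$ is $(8K+5)$-competitive for $D\ge2$ and 2-competitive for $D=1$. In particular, it is $O(\hat c_{\min}(D^{1/\hat c_{\min}}-1))$-competitive for $D\ge2$.*

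**Proof.** Let $\mathcal B$ and $\mathcal O$ be the sets of requests accepted by the BGA and by OPT. We run both side by side, letting OPT act first on each request. The quantities $c(v)$ and $x(v)$ refer to the BGA, and $c^*(v)$ is the capacity available to OPT.

Suppose first that $D\ge2$, and let

$$\Phi=\sum_{v\in V}\big(x(v)+c^*(v)\big)\big(f_v(x(v))-1\big).$$

Both factors are non-negative, and $\Phi=0$ at the start. Three kinds of events change $\Phi$.

1. *Node $v$ is renewed by $\gamma$.* If $x(v)\le\gamma$, the term of $v$ becomes 0. Otherwise $x(v)$ falls by $\gamma$ and $c^*(v)$ rises by at most $\gamma$, so neither factor grows. Hence $\Phi$ does not increase.

2. *OPT picks $S$.* Then $\Phi$ falls by $\sum_{v\in S}(f_v(x(v))-1)\ge0$. If the BGA rejects this request, the fall is at least $D-1$. Indeed, either some $v\in S$ has $x(v)=\hat c(v)$ and contributes $D-1$ by itself, or $f(S)>2D$ and the sum exceeds $D$.

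3. *The BGA picks $S$.* For $v\in S$, write $f$ and $f'=D^{1/\hat c(v)}f$ for the weight of $v$ before and after the pick. Before the pick, $x(v)+1\le\hat c(v)$ and $c^*(v)\le\hat c(v)$. So the term of $v$ rises by
$$\big(x(v)+1+c^*(v)\big)(f'-f)+(f-1)\;\le\;2\kappa(\hat c(v))f+f\;\le\;(2K+1)f. \tag{1}$$
As $f(S)\le2D$, the potential rises by at most $2D(2K+1)$.

The total fall of $\Phi$ cannot exceed its total rise, so

$$(D-1)\,|\mathcal O\setminus\mathcal B|\le 2D(2K+1)\,|\mathcal B|.$$

Since $2D/(D-1)\le4$, we get $|\mathcal O|\le|\mathcal B|+|\mathcal O\setminus\mathcal B|\le(8K+5)|\mathcal B|$. This ratio is $O(K)$ because $K\ge\ln2$.

Now let $D=1$. Every set has weight 1, so the BGA rejects a request only if none of its sets is feasible. We use $\Psi=\sum_v(c^*(v)-c(v))^+$, which also starts at 0.

1. A renewal either fills $c(v)$, making the term of $v$ zero, or raises $c(v)$ by at least as much as $c^*(v)$. Hence $\Psi$ does not increase.
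2. A pick of $\{v\}$ by OPT does not increase $\Psi$. If the BGA rejects the request, then $c(v)=0<c^*(v)$, so $\Psi$ falls by 1.
3. A pick by the BGA raises $\Psi$ by at most 1.

Thus $|\mathcal O\setminus\mathcal B|\le|\mathcal B|$, and $|\mathcal O|\le2|\mathcal B|$. ◀

The potential $\Phi$ has a simple reading. If the BGA picks nothing further, OPT can use $v$ at most $c^*(v)+x(v)$ times before the load of $v$ returns to 0. Each such use sees an excess weight of at most $f_v(x(v))-1$. The potential sets aside the product of these two bounds.

The ratio 2 is tight for the BGA with arbitrary tie-breaking. Take nodes $u,w$ of capacity $b$, and present $b$ requests $\{\{u\},\{w\}\}$ followed by $b$ requests $\{\{u\}\}$. The BGA may accept only $b$ of them, while OPT accepts all.

Integral renewals are implicit in [5], where $f_v$ is defined only at integer loads, and the theorem needs them. To see this, take $D$ nodes of capacity 2. Request $\{V\}$, renew every node by $1-\epsilon$, and request $\{V\}$ again. For small $\epsilon>0$ the BGA accepts both requests and has no whole unit left. OPT can accept $2D$ subsequent singleton requests instead, although $K=O(\sqrt D)$.

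## 3 Bounded Greedy Algorithm with Predictions

The algorithm with predictions in [5] divides the capacities between the BGA and an oracle. We therefore first analyze the BGA on a fraction of the capacities.

Let $k$ be a positive integer dividing every $\hat c(v)$. A *$1/k$ share* has capacity $\hat c(v)/k$ at $v$ and receives every $k$-th renewal unit of $v$, starting with any one of the first $k$. One can run $k$ shares side by side by handing out the units in rotation. Their total available capacity never exceeds the real one, because a renewal unit raises this total by at most 1 and never beyond $\hat c(v)$. Let BGA($1/k$) and OPT($1/k$) be the BGA and the optimum on a share. In this section $x(v)$ is the load of the share, and $f_v(x)=D^{kx/\hat c(v)}$.

Let the *backlog* $z(v)$ be the number of further renewal units that $v$ must receive for $x(v)$ to reach 0, if there are no more picks. By definition:

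- (a) $k(x(v)-1)<z(v)\le kx(v)\le\hat c(v)$, and $z(v)=0$ exactly if $x(v)=0$;
- (b) a renewal by $\gamma$ changes $z(v)$ to $(z(v)-\gamma)^+$;
- (c) a pick containing $v$ raises $z(v)$ by at most $k$.

Put $K_k=\hat c_{\min}(D^{k/\hat c_{\min}}-1)=k\,\kappa(\hat c_{\min}/k)$, which is at least $k\ln D$.

▶ **Theorem 2** (cf. [5, Theorem 2])**.** *Let $k$ divide every capacity. Compared to OPT on the full capacities, BGA($1/k$) with $W=2D$ is $(8K_k+4k+1)$-competitive for $D\ge2$ and $2k$-competitive for $D=1$.*

**Proof.** For $D\ge2$, use $\Phi=\sum_v(z(v)+c^*(v))(f_v(x(v))-1)$. By (a) and (b), a renewal either makes a term 0 or increases neither of its factors. Picks by OPT behave as in Theorem 1. If a pick by BGA($1/k$) changes the backlog of $v$ from $z$ to $z'$, then by (a) and (c) the term of $v$ rises by

$$(z'+c^*(v))(f'-f)+(z'-z)(f-1)\le 2\hat c(v)\big(D^{k/\hat c(v)}-1\big)f+kf\le(2K_k+k)f.$$

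Hence $(D-1)|\mathcal O\setminus\mathcal B|\le2D(2K_k+k)|\mathcal B|$, which gives the bound.

For $D=1$, let $\Psi$ be the sum of $(z(v)+c^*(v)-\hat c(v)+k-1)^+$ over all $v$ with $z(v)>0$. By (b), renewals do not increase $\Psi$, and neither do picks by OPT. If OPT picks $\{v\}$ for a rejected request, then $z(v)\ge\hat c(v)-k+1$ by (a). The term of $v$ is then at least $c^*(v)\ge1$, so it falls by 1. A pick by BGA($1/k$) raises an existing term by at most $k$ or creates a term of at most $2k-1$. Thus $|\mathcal O\setminus\mathcal B|\le(2k-1)|\mathcal B|$. ◀

Next we bound what the optimum loses when large capacities are halved.

▶ **Theorem 3** (cf. [5, Theorem 4])**.** *If $D\ge2$, all capacities are even, and $\hat c_{\min}\ge7\log D$, then OPT accepts at most 16 times as many requests as OPT($1/2$).*

**Proof.** We build a random solution on the half share. Whenever OPT picks a set $S$, toss a fresh coin that shows heads with probability $1/8$. Pick $S$ if the coin shows heads and $S$ is feasible in the share. Let $y(v)=\hat c(v)-c^*(v)$, which is not random. We claim that at all times

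$$\mathbb E\big[3^{z(v)}\big]\le2^{y(v)+1}. \tag{2}$$

This holds at the start. When OPT picks a set containing $v$, the right side doubles. By (c), the left side is multiplied by at most $\frac78+\frac18\cdot3^2=2$. Now let one renewal unit change $z(v),y(v)$ to $z',y'$. Then $3^{z'}\le(3^{z(v)}+2)/3$ by (b), and $y(v)\le y'+1$. So $\mathbb E[3^{z'}]\le(2^{y'+2}+2)/3\le2^{y'+1}$, which proves (2).

Just before OPT picks $S$, every $v\in S$ has $y(v)\le\hat c(v)-1$. By (a), the share is exhausted at $v$ only if $z(v)\ge\hat c(v)-1$. By (2), Markov's inequality, and $(2/3)^7<1/16$, this has probability at most

$$3\,(2/3)^{\hat c(v)}\le3D^{-4}\le1/(2D).$$

So $S$ is feasible with probability at least $1/2$ and is picked with probability at least $1/16$. Some outcome therefore accepts at least $|\mathcal O|/16$ requests. ◀

Following [5], the algorithm BGA($\Omega$) runs BGA($1/2$) with $W=2D$ on one half share. It passes every request rejected there to an oracle $\Omega$, which uses predictions and owns the other half share.

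▶ **Corollary 4** (cf. [5, Theorem 7])**.** *Assume the hypotheses of Theorem 3. If $\Omega$ is $\omega$-competitive, $\omega\ge1$, against OPT($1/2$) on the requests passed to it, then BGA($\Omega$) is $\min\{16\omega,\,16\log D+9\}$-competitive.*

**Proof.** Since $K_2\le2\kappa(\log D)=2\log D$, Theorem 2 gives the second bound for any oracle. Let $\mathcal B$ and $\mathcal A$ be the requests accepted by BGA($1/2$) and by $\Omega$. With the full capacities, $\mathcal O\setminus\mathcal B$ is a valid solution for the sequence passed to $\Omega$. Theorem 3, applied to that sequence, yields $|\mathcal O\setminus\mathcal B|\le16\omega|\mathcal A|$. Hence $|\mathcal O|\le16\omega(|\mathcal A|+|\mathcal B|)$. ◀

## 4 Extensions

We now turn to the two generalizations considered in [5].

### 4.1 Non-uniform priorities

Here requests have integer priorities between 1 and a known $p_{\max}$, and the objective is the total accepted priority. Let $k=\lceil\log(p_{\max}+1)\rceil$. For $0\le i<k$, the *priority-based BGA* of [5] serves the requests with priorities in $[2^i,2^{i+1})$ by running BGA($1/k$) with $W=2D$ on a share of their own.

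▶ **Corollary 5** (cf. [5, Theorem 8])**.** *If $k$ divides every capacity, the priority-based BGA is $O(\hat c_{\min}(D^{k/\hat c_{\min}}-1))$-competitive for $D\ge2$ and $4k$-competitive for $D=1$.*

**Proof.** OPT restricted to one class is a valid solution for that class, so Theorem 2 applies to each class separately. Within a class, priorities differ by a factor of less than 2. ◀

### 4.2 Non-uniform weights

Here requests consist of multisets $S$ of total size at most $D$, in which each node $v$ has a multiplicity $\mu(v)\le\mu$. Picking $S$ consumes $\mu(v)$ units of $v$, and $S$ is feasible if $c(v)\ge\mu(v)$ for all $v$. The *weighted BGA* of [5] is the BGA with

$$f(S)=\sum_v\sum_{i=0}^{\mu(v)-1}f_v(x(v)+i),$$

where $x(v)$ and $f_v$ are as in Section 2. Let $\lambda=D^{(\mu-1)/\hat c_{\min}}$.

▶ **Theorem 6** (cf. [5, Theorem 9])**.** *If $D\ge2$ and $\mu\le\hat c_{\min}$, the weighted BGA with $W=D(1+\lambda)$ has competitive ratio at most $1+2\lambda(1+\lambda)(2K+1)=O(\lambda^2K)$.*

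**Proof.** We use the potential $\Phi$ of Theorem 1, which renewals still do not increase. Applying (1) one unit at a time shows that a pick by the BGA raises $\Phi$ by at most $(2K+1)W$. A pick of $S$ by OPT lowers $\Phi$ by $\Delta=\sum_v\mu(v)(f_v(x(v))-1)\ge0$. It suffices to show that $\Delta\ge D/(2\lambda)$ when the BGA rejects the request.

If $S$ is feasible for the BGA, then $f(S)>W$. Since $f_v(x(v)+i)\le\lambda f_v(x(v))$ for $i<\mu(v)$, we get $\Delta\ge f(S)/\lambda-D>D/\lambda$.

Otherwise, some node $v$ with multiplicity $m\ge1$ has $x(v)\ge\hat c(v)-m+1$. Its weight $f$ is then at least $D^{1-(m-1)/\hat c(v)}$. This gives $f\ge D/\lambda$ and, as $m\le\hat c(v)$, also $f\ge2^{1/m}$. Using $2^{-t}\le1-t/2$ for $0\le t\le1$, we obtain

$$\Delta\ge m(f-1)\ge mf\,(1-2^{-1/m})\ge f/2\ge D/(2\lambda).$$ ◀

## 5 Conclusion

We proved the main theorem of [5] by checking the effect of three kinds of events on a potential. Renewals cause no difficulty because they cannot increase the sum of the online load and the offline available capacity without clearing the load altogether.

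The argument uses that each maximum capacity $\hat c(v)$ is fixed. Chaturvedi et al. [5] ask about capacities that change temporarily. Such a change would be a fourth kind of event, and it would be interesting to find natural conditions under which its effect on the potential can be bounded.
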